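\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Static Delay Optimality and Throughput Optimality in OFDM Broadcast Channels: Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Wunder proposed a scheduler for OFDM broadcast channels whose weights are computed from the predicted emptying times of the buffers. They stated that their prediction algorithm converges to delay-optimal weights for a static channel without arrivals, and that the scheduler is throughput-optimal. Both statements are treated here under their assumption that each nonzero weight vector determines a unique rate point. The first is false as printed. It becomes true, with a proof of a few lines, once a cut-off in the weights is removed and the search is run downwards. The second is proved for both the original and the corrected scheduler, for i.i.d.\ arrivals and fading with square-integrable peak rate. For arrival rates in the interior of the ergodic capacity region the queue lengths are tight, and they are bounded in mean if the arrivals have finite variance.
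\end{abstract}

\section{Introduction}

A downlink scheduler should keep the queues stable whenever this is possible, and it should keep them short. Weighting the rates by the queue lengths achieves the first goal \cite{TE}. To address the second, Zhou and Wunder \cite{ZW} take the weights from the problem of emptying the present buffers with least delay. Their main result has two parts. The Idle State Prediction Algorithm converges to the optimal weights of this static problem \cite[Theorem~2]{ZW}, and the scheduler that recomputes these weights in every slot is throughput-optimal \cite[Theorem~3]{ZW}.

Neither part is fully proved there. The argument for the first orders the emptying times and shows that the iterates increase, but does not exclude a limit other than the optimum. The second has only a sketch. Later work of these authors \cite{ZW09,WZK} approaches stability through general conditions on the map from queue lengths to weights. In the form given in \cite{WZK}, which is the one we compare with, the normalized weights must vary slowly and become small at short queues. A Lyapunov function is then constructed by approximating them with a piecewise integrable field. The criteria in \cite{Meyn,Leo} need weights that are the gradient of a smooth function satisfying a boundary condition.

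In this paper both parts are derived from one observation: up to a constant, the delay of a schedule is the negative of its total weighted rate. As in \cite{ZW}, we assume that weighted sum rate maximizers are unique.
\begin{itemize}
\item Theorem~\ref{th:static} shows that a downward search with slightly corrected weights converges to the exact static optimum. The proof is a monotone limit and needs no ordering of the users. Some correction is unavoidable, since the printed algorithm fails in a two-user example.
\item Theorem~\ref{th:dyn} proves throughput optimality for i.i.d.\ fading and arrivals, under the moment conditions stated there. It covers the printed algorithm as well. The Lyapunov function is given by one formula, and no regularity of the map from queue lengths to weights is needed.
\end{itemize}
Minimum delay in the presence of arrivals is not claimed.

Several ideas are borrowed. The rate allocation is described by Tse's marginal utilities \cite{Tse}, which are applied to OFDM with rate constraints in \cite{WM}. Monotone adjustment of this kind is familiar from markets with gross substitutes \cite{KC} and from power control \cite{Yates}. Draining costs serve as Lyapunov functions in \cite{Meyn}, and Lyapunov functions are smoothed by Moreau envelopes in \cite{CMSS,NM}.

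Section II fixes the model and Section III provides two tools. Section IV contains the two theorems, Section V the counterexample, and Section VI concludes.

\section{System Model}

\subsection{Physical layer}

There are $M$ users and $K$ subcarriers. In channel state $h$, user $i$ has gain $g_{ik}\ge0$ on subcarrier $k$, and no user has only zero gains. Powers $p_{ik}\ge0$ with sum at most $\bar P$ and an encoding order $\pi$ give the rates
\begin{equation}\label{eq:rate}
r_{\pi(m)}=\sum_{k=1}^K\log\Big(1+\frac{g_{\pi(m)k}\,p_{\pi(m)k}}{1+g_{\pi(m)k}\sum_{l<m}p_{\pi(l)k}}\Big).
\end{equation}
The capacity region $\C(h)$ consists of the nonnegative vectors dominated by such rates. Vector inequalities are componentwise and $|\cdot|$ is the Euclidean norm.

For a fading channel we assume that the peak rate $R(h)=\max_{r\in\C(h)}|r|$ has a finite second moment, as it does for bounded gains or Rayleigh fading. The ergodic region $\C_{erg}$ is the set of means $\E\,s(h)$ of allocations $s(h)\in\C(h)$. Both regions are compact and convex, and are closed under lowering coordinates towards zero.

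As in \cite[Section III-B]{ZW}, weights are taken to determine rates. We assume throughout:
\begin{itemize}
\item[(A)] For every $\mu\ge0$, $\mu\ne0$, the function $\mu\cdot r$ has a unique maximizer $r(h,\mu)$ in $\C(h)$.
\end{itemize}
For a fading channel, (A) is required for almost every $h$. The proof of Lemma~\ref{lem:rate} shows that it holds whenever the users' gains are distinct on each subcarrier. We put $r(h,0)=0$.

\subsection{Medium access control layer}

In slot $t\ge1$ the scheduler offers rates $s(t)\in\C(h(t))$ and $a(t)\ge0$ bits arrive. Starting from a fixed $q(1)$, the queues follow
\[
q(t+1)=[q(t)-s(t)]^++a(t).
\]
The pairs $(h(t),a(t))$ are i.i.d., and $\rho=\E\,a(t)$. We write $\F_t$ for the history before slot $t$ and $\bar a(t)$ for the average of $a(1),\dots,a(t-1)$.

\section{System Stability and Weighted Sum Rate Scheduling}

\subsection{Definition of stability and a drift criterion}

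\begin{definition}
The system is \emph{weakly stable} if the family $(q(t))_{t\ge1}$ is tight, and \emph{strongly stable} if $\sup_t\E|q(t)|<\infty$.
\end{definition}

The following variant of the usual drift criterion allows for exceptional slots, in which the estimate $\bar a$ will be poor. Its proof is a last-exit decomposition, as in \cite{PR}.

\begin{lemma}\label{lem:drift}
Let $W_t\ge0$ be adapted to $(\F_t)$, with $W_1$ constant and increments $\xi_t=W_{t+1}-W_t$. Let $|\xi_t|\le Z_t$, where the $Z_t$ are integrable and identically distributed, and $Z_t$ is $\F_{t+1}$-measurable and independent of $\F_t$. Suppose that for some $b,\gamma>0$ and events $E_t\in\F_t$,
\[
\E\{\xi_t\mid\F_t\}\le-4\gamma\quad\text{on }\{W_t>b\}\setminus E_t .
\]
Let $N$ be the number of events $E_t$ that occur. If $N<\infty$ a.s., then $(W_t)$ is tight. If $\E N<\infty$ and $\E Z_1^2<\infty$, then $\sup_t\E W_t<\infty$.
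\end{lemma}

\begin{IEEEproof}
Choose $A>0$ so that $Y_t=Z_t1\{Z_t>A\}$ has mean at most $\gamma$. Let $X_t$ be $\xi_t1\{Z_t\le A\}$ minus its conditional mean. That mean is at most $-3\gamma$ on $\{W_t>b\}\setminus E_t$ and at most $A$ elsewhere. We may assume $b\ge W_1$. Summing from the last $m\le t$ with $W_m\le b$ gives
\begin{align*}
W_t\le{}& b+(A+3\gamma)(1+N)\\
&+\max_{m\le t}\sum_{j=m}^{t-1}(X_j-\gamma)+\max_{m\le t}\sum_{j=m}^{t-1}(Y_j-2\gamma).
\end{align*}
By Azuma's inequality, the first maximum exceeds $x\ge0$ with probability at most
\[
\sum_{l\ge1}e^{-(x+\gamma l)^2/(8A^2l)}=O\big(e^{-\gamma x/(4A^2)}\big).
\]
By time reversal, the second is stochastically dominated by the supremum of a random walk with negative drift. This supremum is finite a.s., and it has finite mean if the steps have finite variance \cite{KW}.
\end{IEEEproof}

\subsection{Properties of the rate allocation}

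Let $\C$ denote either $\C(h)$ or $\C_{erg}$. Put $r(\mu)=r(h,\mu)$ in the first case and $r(\mu)=\E\,r(h,\mu)$ in the second. For $\mu\ne0$ this is the unique maximizer of $\mu\cdot r$ in $\C$. Indeed, $\mu\cdot\E\,s(h)\le\mu\cdot\E\,r(h,\mu)$, with equality only if $s(h)=r(h,\mu)$ a.s. This is also the observation behind \cite[Theorem~1]{ZW}.

Let $R_i=\max_{r\in\C}r_i>0$. On $\mu\neq0$ the map $r(\mu)$ is scale invariant, and it is continuous by uniqueness and compactness. Its norm is bounded away from zero there, because $\mu\cdot r(\mu)\ge\max_i\mu_iR_i$. Uniqueness also gives $r_i(\mu)=0$ when $\mu_i=0$.

\begin{lemma}\label{lem:rate}
Raising $\mu_j$ does not increase $r_i(\mu)$ for any $i\ne j$.
\end{lemma}

\begin{IEEEproof}
It suffices to treat a fixed $h$ and $\mu\ne0$. Following \cite{Tse}, stack the powers on each subcarrier as adjacent intervals of $[0,\infty)$ in the order $\pi$. By (\ref{eq:rate}), $\mu_ir_i$ is the integral of
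\[
u_{ik}(x)=\mu_ig_{ik}/(1+g_{ik}x)
\]
over the intervals of user $i$. The total length is at most $\bar P$. Hence no allocation is better than the following one. Give the point $(k,x)$ to the user with the largest $u_{ik}(x)$, with ties broken by index, provided that this value exceeds a level $\lambda>0$. Choose $\lambda$ so that the total length is $\bar P$.

This allocation is feasible. The functions $1/u_{ik}$, where finite, are lines of slope $1/\mu_i$, so on every subcarrier the users occupy adjacent intervals in order of increasing weight. With distinct gains two lines meet at most once, and the optimum is then unique.

Raising $\mu_j$ can only raise $u_{jk}$ and $\lambda$. The set given to any other user can therefore only shrink.
\end{IEEEproof}

\section{Delay-optimal Scheduling Policy}

\subsection{Delay optimality for a static channel}

Fix the region $\C$, a backlog $q\ge0$ and costs $c_i=1/\bar a_i>0$, and suppose that nothing arrives. A \emph{schedule} is a sequence $r^0,r^1,\ldots\in\C$ with finitely many nonzero terms. Our slot $n$ is slot $n+1$ of \cite{ZW}. The problem is to minimize the delay
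\[
D=\sum_{n\ge0}c\cdot\Big(q-\sum_{m<n}r^m\Big)=\sum_{n\ge0}(n+1)\,c\cdot r^n
\]
over all schedules with total $\sum_nr^n=q$.

For $\eta\in\mathbb R^M$ put $w_i^n=c_i(\eta_i-n)$. Every schedule with total $q$ satisfies
\begin{equation}\label{eq:id}
D=\sum_ic_i(\eta_i+1)q_i-\sum_{n\ge0}w^n\cdot r^n .
\end{equation}
We say that $\eta$ \emph{supports} a schedule if each $r^n$ maximizes $w^n\cdot r$ over $\C$. We call $\eta$ \emph{optimal} if it supports a schedule with total $q$. By (\ref{eq:id}), that schedule has minimum delay, and every schedule of minimum delay is supported by $\eta$.

Define the weights and the total service by
\begin{equation}\label{eq:S}
\mu^n=[w^n]^+,\qquad S(\eta)=\sum_{n\ge0}r(\mu^n).
\end{equation}
The schedule $(r(\mu^n))$ is supported by $\eta$. Any other supported schedule differs from it only in the slot $n=\max_j\eta_j$, if this is an integer. In this \emph{free slot} $\mu^n=0$, and the users with $\eta_i=n$ may receive any feasible rates. Thus an optimal $\eta$ solves the problem: transmit at $r(\mu^n)$ while $\mu^n\ne0$, then send what is left in one slot.

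\begin{algorithm}
\caption{Search for the emptying times}\label{alg:1}
\begin{algorithmic}
\STATE Fix step sizes $\epsilon_l>0$ with $\epsilon_l\to0$, and a direction.
\STATE Start at any $\eta\ge0$ with $S(\eta)\ge q$ (downward) or $S(\eta)\le q$ (upward). Let $e_i$ be the $i$th unit vector.
\FOR{$l=1,2,\dots$ and, for each $l$, every user $i$ in turn}
\STATE \emph{Downward:} while $S_i(\eta-\epsilon_le_i)\ge q_i$, lower $\eta_i$ by $\epsilon_l$.
\STATE \emph{Upward:} while $S_i(\eta+\epsilon_le_i)\le q_i$, raise $\eta_i$ by $\epsilon_l$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the downward search, users with $q_i=0$ get $\eta_i=0$ and are left out. A starting point always exists. Take a normal $\nu\ge0$ of $\C$ at a boundary point with positive coordinates, and put $\eta_i=\theta\nu_i/c_i$. As $\theta\to\infty$, each $r(\mu^n)$ tends to that point, so every $S_i(\eta)$ tends to infinity.

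By the \emph{printed search} we mean Algorithm~1 of \cite{ZW}, with its unspecified increments taken to be $\epsilon_l$. It is the upward search, except that $\mu_i^n$ is set to zero whenever $\eta_i-n<1$. Write $\tilde S$ for the resulting total service. The search starts with all $\eta_i$ equal to $\tau=\min_jq_j/r_j(c)$, the minimum being over $r_j(c)>0$. At this point $\tilde S=\lfloor\tau\rfloor r(c)\le q$.

\begin{theorem}\label{th:static}
Under (A), each of the three searches converges to a limit $\eta^*\ge0$ with
\begin{equation}\label{eq:res}
|S_i(\eta^*)-q_i|\le(M+1)R_i\quad\text{for all }i.
\end{equation}
The limit of the downward search is always optimal. The limit of the upward search is optimal unless its largest entry is an integer shared by several users.
\end{theorem}

\begin{IEEEproof}
\emph{Downward search.} A step of user $i$ preserves $S_i\ge q_i$ by the test, and $S_j\ge q_j$ for $j\ne i$ by Lemma~\ref{lem:rate}. In particular $\eta_i$ stays positive. So each inner loop ends, and the iterates decrease to a limit $\eta^*$. Along a subsequence their schedules converge to a schedule $(r^n)$, which is supported by $\eta^*$ and has total at least $q$.

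The rejected trial points of user $i$ also tend to $\eta^*$, and they have $S_i<q_i$. In the slots $n<\eta_i^*$ the limiting weight vector is nonzero, so continuity gives
\[
\sum_{n<\eta_i^*}r_i^n\ \le\ q_i\ \le\ \sum_{n\ge0}r_i^n\ =\sum_{n\le\eta_i^*}r_i^n .
\]
Any surplus of user $i$ can therefore be removed from the slot $n=\eta_i^*$. There $w_i^n=0$, so the schedule remains supported. Hence $\eta^*$ is optimal. The total $q$ differs from $S(\eta^*)$ only by the free slot, which gives (\ref{eq:res}).

\emph{Upward search.} In the same way $S(\eta)\le q$ is preserved. This bounds $\eta$, since $|r(\mu^n)|$ is bounded away from zero for $n<\max_j\eta_j$. So the iterates increase to a limit $\eta^*$. The term $r_i(\mu^n)$ is continuous at $\eta^*$ unless $n=\eta_i^*=\max_j\eta_j^*$. In that case it is zero at $\eta^*$ and lies in $[0,R_i]$ nearby. Taking limits of accepted and of rejected points shows that $d=q-S(\eta^*)$ has $0\le d_i\le R_i$ for such users and $d_i=0$ for all others. If there is at most one such user, $d$ fits into the free slot.

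\emph{Printed search.} Here $\tilde S(\eta)\le q$ is preserved. The cut-off affects at most $M$ slots, so $|\tilde S_i-S_i|\le MR_i$. The preceding argument gives convergence and (\ref{eq:res}).
\end{IEEEproof}

\subsection{Throughput optimality for dynamic channels}

From now on $\C=\C_{erg}$. With the printed search, the following scheduler is Algorithm~2 of \cite{ZW}.

\begin{algorithm}
\caption{Scheduling in slot $t$}\label{alg:2}
\begin{algorithmic}
\STATE \textbf{1} Put $q=q(t)$ and $c_i=1/\bar a_i(t)$. As long as some $c_i$ is undefined, transmit at any feasible rates.
\STATE \textbf{2} Let $\eta$ be the limit of any of the three searches on $\C_{erg}$, and let $\mu\ge0$ be its weight vector for slot $0$.
\STATE \textbf{3} Transmit at $s(t)=r(h(t),\mu)$.
\end{algorithmic}
\end{algorithm}

Put $y=w^0=(c_i\eta_i)_i$. We use only that, for a constant $B$,
\begin{equation}\label{eq:hyp}
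\eta\ge0,\qquad|S(\eta)-q|\le B,\qquad|\mu-y|\le|c|.
\end{equation}
This holds by (\ref{eq:res}). The search may also be stopped as soon as (\ref{eq:hyp}) is met.

\begin{theorem}\label{th:dyn}
In the i.i.d.\ model of Section II, with (A) and $\E R(h)^2<\infty$, let $\rho$ lie in the interior of $\C_{erg}$. Then Algorithm~\ref{alg:2} makes the system weakly stable. If $\E|a(t)|^2<\infty$, it makes the system strongly stable.
\end{theorem}

\begin{IEEEproof}
Put $c_i^*=1/\rho_i$, and let $\delta\in(0,1]$ be small. The constants in $O(\cdot)$ and in $\asymp$ (equality up to positive factors) depend only on $\C$, $\rho$ and $B$, and not on $\delta$.

\emph{1) The Lyapunov function.} Let $\sigma(w)=\max_{r\in\C}w\cdot r$, and for $v,q\ge0$ define
\begin{align}
F(v)&=\sum_{n\ge0}\sigma(v-nc^*),\nonumber\\
U(q)&=\max_{v\ge0}\Big\{v\cdot q-F(v)-\frac\delta2|v|^2\Big\}.\label{eq:U}
\end{align}
The function $\sigma$ is convex, nondecreasing and Lipschitz, and $\sigma(w)\asymp|[w]^+|$. So $F$ is convex and nondecreasing, and $F(v)\asymp|v|+|v|^2$.

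Let $z$ be the maximizer in (\ref{eq:U}). By strong concavity, the expression in braces is at most $U(q)-\frac\delta2|v-z|^2$. Hence
\begin{equation}\label{eq:smooth}
0\le U(q+\Delta)-U(q)-z\cdot\Delta\le|\Delta|^2/(2\delta).
\end{equation}
Also $\delta z\le q$, since lowering a coordinate $z_i>q_i/\delta$ would increase the expression. From $U\ge0$ we get $F(z)\le z\cdot q$, so $|z|=O(|q|)$. Taking for $v$ a small fixed multiple of $q$, and using $U\le|z||q|$, gives
\[
U(q)\asymp|q|^2\quad\text{and}\quad|z|\asymp|q|\qquad\text{for large }|q|.
\]

\emph{2) The scheduler is nearly optimal for the weights $z$.} We claim that there are $\delta,\kappa>0$ such that
\begin{equation}\label{eq:key}
z\cdot(r(\mu)-\rho)\ge\kappa|q|
\end{equation}
whenever $|q|\ge1/\delta$ and $|c-c^*|\le\delta$.

Let $r^n=r([y-nc]^+)$. This schedule has total $S=q+O(1)$. It has $\lceil\max_j\eta_j\rceil$ nonzero terms, each of size $\asymp1$, so $|y|\asymp|q|$. Consider the gaps
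\[
G_n(v)=\sigma(v-nc^*)-(v-nc^*)\cdot r^n\ \ge0 .
\]
Their sum is $F(v)-v\cdot S$ plus a term independent of $v$. With $c$ in place of $c^*$, each $G_n(y)$ would vanish. Thus $G_n(y)=O(n\delta)$, and $G_n(y)=0$ beyond some $n=O(|q|)$. Comparing $z$ with $y$ in (\ref{eq:U}) gives
\begin{align*}
\sum_nG_n(z)&\le\sum_nG_n(y)+\frac\delta2|y|^2+(z-y)\cdot(q-S)\\
&=O(\delta|q|^2).
\end{align*}
So some $n\le\sqrt\delta\,|q|$ has $G_n(z)=O(\sqrt\delta\,|q|)$. Let $\C$ contain the ball of radius $\beta>0$ about $\rho$. Then for this $n$,
\begin{align*}
z\cdot r^n&\ge\sigma(z)-O(\sqrt\delta\,|q|)\\
&\ge z\cdot\rho+\beta|z|-O(\sqrt\delta\,|q|).
\end{align*}
Both $[y-nc]^+$ and $\mu$ lie within $O(\sqrt\delta\,|y|)$ of $y$. The map $r$ is scale invariant and uniformly continuous near the unit sphere. Hence $|r^n-r(\mu)|\to0$ uniformly as $\delta\to0$. Since $|z|\asymp|q|$, (\ref{eq:key}) holds for a small $\delta$, which we now fix.

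\emph{3) The drift.} Put $W=\sqrt{1+U}\asymp1+|q|$. Its gradient $z/(2W)$ is bounded, so $W$ is Lipschitz. In one slot the queue changes by
\[
\Delta=a-s+[s-q]^+,\qquad|\Delta|\le Z:=|a|+R(h).
\]
Unused service costs little, because $\delta z\le q$ gives $z\cdot[s-q]^+\le|s|^2/\delta$. By (\ref{eq:smooth}) and concavity of the square root,
\[
W(q+\Delta)-W(q)-\frac{z\cdot(a-s)}{2W(q)}\le\frac{Z^2}{\delta W(q)} .
\]
The left side is also $O(Z)$. By dominated convergence, the mean of the smaller of these two bounds tends to zero as $|q|\to\infty$. Moreover $\E\{a-s\mid\F_t\}=\rho-r(\mu)$. By (\ref{eq:key}), the conditional drift of $W(q(t))$ is therefore below a negative constant whenever $W$ is large and $|c-c^*|\le\delta$.

Let $E_t$ be the event that $c$ is undefined or $|c-c^*|>\delta$ in slot $t$. By the strong law of large numbers, only finitely many $E_t$ occur. For arrivals of finite variance, the Hsu--Robbins theorem \cite{HR} states that $\sum_{t\ge2}\Pr\{|\bar a(t)-\rho|>x\}<\infty$ for every $x>0$. The number of $E_t$ that occur then has finite mean. Lemma~\ref{lem:drift}, with $Z_t$ a constant multiple of $Z$, gives both assertions.
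\end{IEEEproof}

\section{A Numerical Example}

The following example shows that \cite[Theorem~2]{ZW} is false as printed. Take $M=K=2$, $\bar P=6$, $g_{11}=g_{22}=1$ and $g_{12}=g_{21}=0$. Then (A) holds, and
\[
\C=\{r\ge0:\ e^{r_1}+e^{r_2}\le8\},\qquad R_1=R_2=\log7 .
\]
Let $c=(1,1)$ and $q=(\log6,\log3)$. The vector $\eta=(1,3/5)$ supports the schedule
\[
r^0=(\log5,\log3),\qquad r^1=(\log\tfrac65,0),
\]
which has total $q$. By (\ref{eq:id}), every schedule of minimum delay starts with this $r^0$, which requires weights in the ratio $5:3$.

The printed search starts at $\tau=\log3/\log4<1$, where all its weights vanish. A trial value $\eta_i\ge1$ gives the first slot to user $i$ alone. It is rejected, because $\log7>q_i$. The iterates therefore tend to $(1,1)$, whose weights are equal and select $(\log4,\log4)$ instead of $r^0$.

Removing the cut-off is not enough. The upward search from $\eta=0$ rejects every step for the same reason, and $\eta=0$ is not optimal because $q\notin\C$. So the exception in Theorem~\ref{th:static} does occur.

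\section{Conclusion}

When weighted sum rate maximizers are unique, a downward search finds the delay-optimal weights of the static problem. The direction matters because a surplus in a slot of weight zero can always be discarded, whereas a deficit need not fit into that slot. The original search misses the backlog by a bounded number of bits. This can spoil exact delay optimality, but in the i.i.d.\ model it does not affect throughput optimality.

\end{document}
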